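# The Price of Protecting Any s Answers: Optimal Ground Truth Inference Between Attribute-Level and Full Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local attribute differential privacy hides one of a worker's $m$ answers, and local differential privacy hides all of them. We determine the cost of hiding any $s$ of them. Consider the one-coin Dawid–Skene model with accuracies in $[0.05,0.95]$ and collective wisdom $v$. For $\epsilon\le1$ and $0\le\delta\le\epsilon^4/m^2$, we prove that every protocol with error $\eta\le1/8$, however interactive, needs

$$\Omega\Big(\frac{\min\{s^2,\ s\log(1/\delta),\ m\}}{\epsilon^2v}\,\log\frac1\eta\Big)$$

workers. We also give the corresponding bound for $1<\epsilon\le s$. One round attains the bound when abilities are known. Under explicit conditions on the crowd and the problem size, a private Dawid–Skene method attains it with unknown abilities and no initial vector. Consequently, under pure privacy, hiding $\sqrt m$ answers costs as much as hiding all of them, while approximate privacy saves a factor $\sqrt m/\log(1/\delta)$ at that point. Finally, for pure privacy with $\epsilon\le1$, unknown abilities and no worker worse than random, we show that majority voting has an order-optimal error exponent among one-round protocols once $s\ge\epsilon\sqrt m$, and among all protocols once $s\ge\epsilon m$.

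**Keywords:** Differential Privacy · Crowdsourcing · Dawid–Skene Model · Lower Bounds

## 1 Introduction

A crowdsourcing server collects answers to $m$ tasks from $n$ workers of unequal ability and tries to recover the true labels. The answers may reveal a worker's health, politics or preferences, so it is desirable to randomize them before they leave her device.

Wang and Xu [24] argued that usually only a few answers are sensitive, and they therefore studied the problem under local attribute differential privacy (LADP). For $\epsilon\le1$, their private Dawid–Skene method has error $\exp(-\Omega(nv\epsilon^2))$ when started close to the truth, where $v$ is the collective wisdom of the crowd. They also gave a crowd on which it beats private majority voting, and they asked whether such results extend to local differential privacy (LDP).

Their motivation raises a broader question. LADP hides a single answer, but one sensitive fact, such as a diagnosis, may affect $s$ answers, and the server does not know which. What is needed is that *any $s$ answers be hidden together*. The case $s=1$ is LADP and the case $s=m$ is LDP. Running an LADP mechanism at level $\epsilon/s$ gives this guarantee with $s^2$ times as many workers, whereas applying LDP lower bounds to blocks of $s$ answers shows only that a factor $s$ is needed. Which is right? And for which $s$ does estimating abilities still help?

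This paper answers both questions, for accuracies bounded away from $0$ and $1$, $\epsilon\le s$ and $\delta\le\min\{\epsilon,1\}^4/m^2$.

- We prove a tight bound on the Fisher information that a channel hiding any $s$ coordinates can carry about a product distribution (Theorem 4). It yields a lower bound on the error of every fully interactive protocol (Theorem 3). This is the main result. It also gives the minimax rate of mean estimation under the same guarantee (Corollary 1).
- We match the lower bound up to a constant in the exponent (Theorem 2). With known abilities no further condition is needed. With unknown abilities we need enough workers, a sufficiently positive mean ability and $s$ not too large.
- For pure privacy, we locate the two scales of $s$ at which estimating abilities stops improving on majority voting, first for one-round protocols and then for all protocols (Theorem 5).

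## 2 Preliminaries

The letters $C,c$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. Vector norms are Euclidean unless marked.

### 2.1 Local Privacy for Any s Attributes

**Definition 1.** A channel $Q$ from $\{\pm1\}^m$ to a countable set is *$(s,\epsilon,\delta)$-private* if
$$Q(E\mid x)\le e^\epsilon Q(E\mid x')+\delta$$
for all events $E$ and all $x,x'$ at Hamming distance $d(x,x')\le s$.

In a *protocol*, the server and the workers post messages in any adaptive order. A worker may speak many times, using her answers, her own coins and earlier messages. The transcript takes countably many values. The protocol is $(s,\epsilon,\delta)$-private if, for each worker and any fixed answers of the others, the channel from her answers to the transcript is $(s,\epsilon,\delta)$-private. In a *one-round* protocol, the server posts public coins and the workers then each send one message simultaneously.

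### 2.2 Problem Setting

The ground truth is $y\in\{\pm1\}^m$. Worker $i$ has accuracy $p_i$ and *ability* $\theta_i=2p_i-1$. Given the abilities, the answers $X_{ij}\in\{\pm1\}$ are independent with means $\theta_iy_j$ [8]. As in [16], the abilities are i.i.d. We assume $|\theta_i|\le b\le0.9$ and write
$$\bar\theta=\mathbb E\theta_i,\qquad v=\mathbb E\theta_i^2 .$$
The abilities are *known* if the protocol may depend on them. Otherwise no party is told them. The error of an estimator computed from the transcript is
$$R(\hat y)=\max_y\frac1m\sum_{j=1}^m\mathbb P_y(\hat y_j\ne y_j).$$

Throughout the paper we assume
$$m\ge2,\qquad 0<\epsilon\le s\le m,\qquad 0\le\delta\le\min\{\epsilon,1\}^4/m^2. \tag{1}$$
Let $\epsilon_*=\min\{\epsilon,\epsilon^2\}$ and $L=\log(1/\delta)$, with $L=\infty$ when $\delta=0$. The central quantity is
$$\kappa=\frac{\epsilon_*}{m}+\frac{\epsilon^2}{s\,\min\{s,\ \epsilon+L\}}. \tag{2}$$
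We always have $\kappa\le2$. For $\epsilon\le1$ we have $\kappa\asymp\epsilon^2/\min\{s^2,sL,m\}$.

## 3 Main Method

### 3.1 Two Randomizers

To privatize $x\in\{\pm1\}^h$ with $h\le m$, a worker reports $Z_j=N_jx_j$. The vector $N$ is drawn independently of $x$ in one of two standard ways.

- **Dense.** The $N_j$ are independent signs with mean $\gamma=\epsilon/\big(6\sqrt{s\min\{s,\epsilon+L\}}\big)$. Put $\pi=1$.
- **Sparse.** $N$ is zero outside a uniformly random set of size $k=\min\{h,\max\{1,\lfloor\epsilon\rfloor\}\}$. On that set it is all ones with probability $\gamma=\min\{\epsilon,1\}/3$, and consists of uniform signs otherwise. Put $\pi=k/h$.

Let $\mathcal M$ be whichever randomizer has the larger $\pi\gamma^2$.

**Lemma 1.** *$\mathcal M$ is $(s,\epsilon,\delta)$-private and $\pi\gamma^2\gtrsim\kappa$. Moreover, for $j\ne l$,*
$$\mathbb EN_j=\pi\gamma,\quad \mathbb EN_j^2=\pi,\quad \|N\|^2=\pi h,\quad 0\le\mathbb EN_jN_l\le3\pi^2\gamma^2 .$$

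### 3.2 Private Dawid–Skene Estimation

Algorithm 1 starts from majority voting and performs one ability update and one label update, with linear weights. Its parameter $C_0$ is an absolute constant fixed in the proof of Theorem 2.

> **Algorithm 1.** Split the tasks into halves $H_1,H_2$ and the workers into a pilot half and a main half.
>
> 1. Every worker applies $\mathcal M$, with parameters $(s,\epsilon/4,\delta/2)$, separately to $H_1$ and $H_2$. Call her report $Z_i$.
> 2. The server computes $\tilde y_j=\operatorname{sign}\sum_{i\text{ pilot}}Z_{ij}$.
> 3. For each main worker $i$ and each half $H$, an ability estimate is formed.
>    - *One-round version.* The server sets $\hat w_{i,H}=\frac1{\pi\gamma|H|}\sum_{j\in H}Z_{ij}\tilde y_j$.
>    - *Two-round version.* The server posts $\tilde y$. The worker returns $\hat w_{i,H}=\frac1{|H|}\big(\sum_{j\in H}X_{ij}\tilde y_j+\zeta\big)$, with fresh integer noise $\mathbb P(\zeta=l)\propto e^{-\epsilon|l|/(8s)}$.
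> 4. Let $w_{i,H}$ be the projection of $\hat w_{i,H}$ onto $[-C_0,C_0]$. For each $j\notin H$, output $\hat y_j=\operatorname{sign}\sum_{i\text{ main}}w_{i,H}Z_{ij}$.

**Theorem 1.** *Both versions of Algorithm 1 are $(s,\epsilon,\delta)$-private.*

### 3.3 Theoretical Guarantees

**Theorem 2.** *Assume (1).*

*(a) Suppose the abilities are known and each worker reports $Z_i=\mathcal M(X_i)$. Then $\hat y_j=\operatorname{sign}\sum_i\theta_iZ_{ij}$ has error at most $\exp(-cnv\kappa)$.*

*(b) Suppose the abilities are unknown, $\bar\theta\ge v>0$ and $n\ge C/(\bar\theta^2\kappa)$. If $mv\kappa\ge1$, the one-round version of Algorithm 1 has error at most $2\exp(-cnv\kappa)$. If $mv\ge1$ and $s\le\epsilon m\sqrt v$, the same holds for the two-round version.*

The condition $\bar\theta\ge v$ holds whenever no worker is worse than random. Our main theorem says that neither a different mechanism nor more interaction can improve the order of this exponent.

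**Theorem 3.** *Assume (1) and $|\theta_i|\le0.9$. For every $(s,\epsilon,\delta)$-private protocol, even a fully interactive one with known abilities, and every estimator,*
$$R(\hat y)\ge\tfrac14\exp(-Cnv\kappa).$$
*For fixed abilities, the same bound holds with $\sum_i\theta_i^2$ in place of $nv$.*

Some bound on the abilities is needed. Perfect workers could report noisy random parities of $y$, which gives error $2^me^{-cn\epsilon^2}$ for $s=m$ and $\epsilon\le1$.

Theorem 3 follows from an inequality about a single channel.

**Theorem 4.** *Assume (1). Let $X\in\{\pm1\}^m$ have independent coordinates with means in $[-0.9,0.9]$, and let $Z$ be the output of an $(s,\epsilon,\delta)$-private channel on input $X$. Then*
$$\mathbb E\,\big\|\mathbb E[X\mid Z]-\mathbb EX\big\|^2\le Cm\kappa .$$

For $\delta=0$, the proof splits every log-likelihood into an $(\epsilon/s)$-Lipschitz function and a function with values in $[0,\epsilon]$. The two parts correspond to the dense and the sparse randomizer.

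For $\delta>0$ there is no such splitting, because the exceptional event depends on the pair of inputs. Instead, we resample a random set of coordinates and reweight this experiment so that the input moves in the direction revealed by the output. The weights may be a small power of $1/\delta$ before the exceptional events matter. This lets the input move $\sqrt{\min\{s,L\}}$ times farther than under plain resampling at the same privacy cost, which produces the last denominator in (2).

The result is not specific to crowdsourcing.

**Corollary 1.** *Assume (1). Suppose $n$ users hold i.i.d. records from an unknown distribution on $\{\pm1\}^m$ with mean $a$. The minimax value of $\frac1m\mathbb E\|\hat a-a\|^2$ over $(s,\epsilon,\delta)$-private protocols is $\asymp\min\{1,1/(n\kappa)\}$.*

*Proof.* For the upper bound, use $\hat a=0$ or $\hat a=\sum_i\mathcal M(X_i)/(n\pi\gamma)$, and apply Lemma 1. For the lower bound, give every worker the ability $\theta=\min\{0.9,(n\kappa)^{-1/2}\}$, so that $a=\theta y$. Each wrong sign of $\hat a$ costs at least $\theta^2$. By Theorem 3, a constant fraction of the signs is wrong in expectation for some $y$. ∎

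## 4 Comparison with Private Majority Voting

Private majority voting collects $Z_i=\mathcal M(X_i)$ and outputs $\operatorname{sign}\sum_iZ_{ij}$. The exponent we prove for it contains $\bar\theta^2$ in place of $v$. If a fraction $\beta$ of the workers has ability $b$ and the rest guess at random, then $v/\bar\theta^2=1/\beta$, so the difference can be arbitrarily large. The next theorem shows when this loss is unavoidable.

**Theorem 5.** *Assume (1). If $\bar\theta>0$, private majority voting has error at most $\exp(-cn\bar\theta^2\kappa)$. Conversely, let $\delta=0$ and let the abilities be unknown. Then*
$$R(\hat y)\ge\tfrac14\exp\big(-Cn(\mathbb E|\theta|)^2\kappa\big)$$
*holds*

*(a) for every one-round $(s,\epsilon,0)$-private protocol, if $b^2m\kappa\le2$;*

*(b) for every $(s,\epsilon,0)$-private protocol, if $\epsilon\le1$ and $s\ge b\epsilon m$.*

Take $\delta=0$, $\epsilon\le1$, $mv\ge1$ and unknown nonnegative abilities, so that $\mathbb E|\theta|=\bar\theta$ and $\kappa\asymp\epsilon^2/\min\{s^2,m\}$. Theorems 2, 3 and 5 give the optimal value of $-\frac1n\log R$ for large $n$, up to absolute constants:

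| Answers hidden together | One round | Any number of rounds |
|---|---|---|
| $s\le\epsilon\sqrt{mv}$ | $v\kappa$ | $v\kappa$ |
| $\epsilon\sqrt m\le s\le\epsilon m\sqrt v$ | $\bar\theta^2\kappa$ | $v\kappa$ |
| $s\ge\epsilon m$ | $\bar\theta^2\kappa$ | $\bar\theta^2\kappa$ |

For a fixed crowd of this kind, the advantage over majority voting found in [24] therefore lasts until $s$ is of order $\epsilon\sqrt m$. A second round preserves it until $s$ is of order $\epsilon m$. Under full LDP it is at most a constant factor in the exponent.

## 5 Related Work

Optimal error exponents without privacy were obtained in [12, 13, 16]. Private truth inference was studied in [17, 22], and Wang and Xu [24] proved exponential error bounds for $s=1$. Our upper bounds combine familiar tools: randomized response, advanced composition [10], and voting with estimated weights [13, 16].

Definition 1 belongs to the family of privacy notions that restrict which pairs of records must be indistinguishable [1, 14]. Ghazi et al. [14] develop per-attribute privacy and reach larger sets of attributes through group privacy. They set approximate privacy aside because it behaves poorly under that conversion.

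The closest earlier lower bounds concern the two endpoints. For $s=1$, an $O(m\epsilon^2)$ information bound appears in [18]. For $s=m$, Duchi and Rogers [9] treat full interaction at all privacy levels; see also [2, 3]. At that endpoint, small $\delta$ gives essentially no advantage over pure privacy [7]. Applied block by block, LDP information bounds give $m\epsilon_*/s$ in Theorem 4 (this is Lemma 4 below). For $\epsilon\le1$ and $s=\sqrt m$, that bound is too large by a factor of order $\min\{\sqrt m,L\}$. We know of no earlier tight bound for intermediate $s$.

Several ingredients of the proofs are borrowed:

- the factorization of transcripts, from communication complexity [6, 9];
- the use of the trace of the Fisher information [2, 3];
- inequality (3) below [15] and McShane's Lipschitz envelope [19];
- the correlation statistic of tracing attacks [11].

Tight dependence on $\log(1/\delta)$ in the central model was obtained by a different method in [21].

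## 6 Conclusion

We determined, up to constants, how many workers are needed to hide any $s$ answers, and showed when estimating abilities beats majority voting under pure privacy. The results do not give exact constants or cover values of $\delta$ larger than (1) allows. They also leave open the two transition windows of the table, each of multiplicative width $1/\sqrt v$, and the analogue of the lower bounds of Theorem 5 for $\delta>0$.

## A Omitted Proofs

We use the inequalities of Hoeffding and Pinsker, and the following standard facts.

- **(F1)** [5] If $g$ is a function of $m$ independent variables and changes by at most $a$ when one of them changes, then $\log\mathbb Ee^{t(g-\mathbb Eg)}\le t^2ma^2/8$.
- **(F2)** [5] $\mathbb E_{P'}g\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^g$.
- **(F3)** [23] The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$.
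- **(F4)** (Talagrand–Bousquet, [5, Ch. 12]) Let $W$ be a sum of $n$ i.i.d. centered vectors, each with norm at most $a$ and covariance of operator norm at most $\sigma^2$. Then $\mathbb P(\|W\|\ge2\mathbb E\|W\|+t)\le\exp(-c\min\{t^2/(n\sigma^2),\,t/a\})$.
- **(F5)** (Hypercontractivity and its reverse, [4, 20]) Let $T_\theta f(y)=\mathbb Ef(X)$, where $X$ has independent coordinates and mean $\theta y$. For $f>0$ and $|\theta|\le b\le1/2$, with norms under the uniform measure, $\|T_\theta f\|_4\le\|f\|_{1+3b^2}$ and $\|T_\theta f\|_{-2}\ge\|f\|_{1-3b^2}$.

### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* For the dense randomizer, $\gamma\le1/6$. The privacy loss between inputs at distance at most $s$ is a sum of at most $s$ independent terms. Each has absolute value $\log\frac{1+\gamma}{1-\gamma}\le3\gamma$ and mean at most $3\gamma^2$. If $s\le\epsilon+L$, the sum is always at most $3s\gamma\le\epsilon$. Otherwise, by Hoeffding's inequality, with probability at least $1-\delta$ it is at most
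$$3s\gamma^2+3\gamma\sqrt{2sL}\le\epsilon/12+\epsilon/\sqrt2\le\epsilon .$$

For the sparse randomizer, every likelihood ratio is at most
$$1+\frac{\gamma2^k}{1-\gamma}\le1+\min\{\epsilon,1\}2^{k-1}\le e^\epsilon .$$

The values of $\pi\gamma^2$ for the two randomizers dominate the two terms of (2) up to constants. The moment formulas are immediate, except for $\mathbb EN_jN_l$ in the sparse case. That expectation is $0$ if $k=1$, and lies between $0$ and $\pi^2\gamma=3\pi^2\gamma^2$ if $k\ge2$. ∎

*Proof of Theorem 1.* Each of a worker's two reports is $(s,\epsilon/4,\delta/2)$-private. Each sum she releases in Step 3 changes by at most $2s$ when $s$ answers change, so its noisy version is $(s,\epsilon/4,0)$-private. Composition and post-processing give the claim. ∎

### A.2 Proof of Theorem 2

Consider a vote on task $j$ by $n'$ i.i.d. workers. Suppose each weight $w$ is independent of the worker's report $Z_j$ given her ability, and that $\lambda\ge0$ satisfies $\lambda|w|\le1$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, Markov's inequality and Lemma 1 give
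$$\mathbb P\Big(\sum_iw_iZ_{ij}y_j\le0\Big)\le\exp\big(-n'\pi(\lambda\gamma\,\mathbb E[w\theta]-\lambda^2\mathbb Ew^2)\big). \tag{V}$$
Taking $w=\theta$ and $\lambda=\gamma/2$ proves (a).

For (b), note that $\pi\gamma^2\gtrsim\kappa$ still holds with parameters $(\epsilon/4,\delta/2)$, and that $mv\gtrsim1$ in both cases. Fix a half $H$, of size $h\ge m/3$. By Lemma 1, a worker's report $Z$ on $H$ has mean $\pi\gamma\bar\theta y_H$, and
$$\|\mathbb EZZ^\top\|_{\rm op}\le\sigma^2:=\pi(1+3\pi\gamma^2vh).$$

*The pilot labels.* Let $W$ be the centered sum of the $n'$ pilot reports on $H$. If more than $h/4$ pilot labels in $H$ are wrong, then $\|W\|\ge\Delta:=n'\pi\gamma\bar\theta\sqrt h/2$. The assumption on $n$ gives $\mathbb E\|W\|\le\sqrt{n'\pi h}\le\Delta/4$. Apply (F4) with $t=\Delta/2$ and $a=2\sqrt{\pi h}$. The probability of more than $h/4$ wrong labels is at most
$$\exp\big(-cn\min\{\pi\gamma^2\bar\theta^2h,\ \bar\theta^2/v,\ \sqrt\pi\gamma\bar\theta\}\big)\le\exp(-c'nv\kappa),$$
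because $\bar\theta\ge v$, $hv\gtrsim1$ and $\pi\gamma^2\le1$.

*The weights.* Condition on pilot labels with at most $h/4$ errors in $H$. Then $\mathbb E[\hat w\mid\theta]=\rho\theta$ for some $\rho\ge1/2$, so $\mathbb E[\hat w\theta]\ge v/2$. In the one-round version,
$$\mathbb E\hat w^2\le\frac{h\sigma^2}{(\pi\gamma h)^2}=3v+\frac1{\pi\gamma^2h}.$$
In the two-round version, $\mathbb E\hat w^2\le v+1/h+128s^2/(\epsilon h)^2$. Under the respective hypotheses, both bounds are at most $C_1v$ for an absolute constant $C_1$.

Set $C_0=4C_1$. Then $\mathbb Ew^2\le C_1v$ and $\mathbb E[w\theta]\ge v/2-\mathbb E\hat w^2/C_0\ge v/4$. Given $\theta$, the weight is independent of the report on the other half. So (V), with $\lambda=\gamma/(8C_1)$, bounds the conditional error on each task of that half by $\exp(-cnv\kappa)$. ∎

### A.3 Proof of Theorem 3 from Theorem 4

Let $y^j$ be $y$ with coordinate $j$ flipped, and let $P_{i,y}$ be the law of $X_i$. If the abilities are known, we condition on them. Otherwise $P_{i,y}$ is averaged over $\theta_i$. For a channel $Q$, put
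$$\mathcal I_{i,y}(Q)=\sum_j\mathrm{KL}(QP_{i,y}\,\|\,QP_{i,y^j}).$$

**Lemma 2.** *For every $(s,\epsilon,\delta)$-private protocol there are $(s,\epsilon,\delta)$-private channels $Q_{i,y}$ such that the error, averaged over uniform $y$, is at least*
$$\tfrac14\exp\Big(-\frac1m\sum_i\mathbb E_y\,\mathcal I_{i,y}(Q_{i,y})\Big).$$
*For a one-round protocol with $\delta=0$ and fixed public coins, $Q_{i,y}$ may be taken to be worker $i$'s randomizer, which does not depend on $y$.*

*Proof.* The parties' coins are independent, so the probability of a transcript $z$ factors as $f_0(z)\prod_if_i(z,x_i)$. Its probability under $y$ is therefore $\mathbb P_y(z)=f_0(z)\prod_iF_i(z,y)$, where $F_i(z,y)=\mathbb E_{P_{i,y}}f_i(z,X_i)$.

Let $Q_{i,y}$ be the channel from $x_i$ to the transcript when the other workers' answers are drawn under $y$. It is a mixture of private channels, hence private. By the factorization,
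$$\mathrm{KL}(\mathbb P_y\|\mathbb P_{y^j})=\sum_i\mathbb E_{z\sim\mathbb P_y}\log\frac{F_i(z,y)}{F_i(z,y^j)}=\sum_i\mathrm{KL}(Q_{i,y}P_{i,y}\|Q_{i,y}P_{i,y^j}).$$
Apply (F3) to each pair $(y,y^j)$, average over $y$ and $j$, and use Jensen's inequality. In one round, the other messages are independent of worker $i$'s message and can be dropped from $Q_{i,y}$. ∎

Now fix a worker with known ability $\theta$. We have
$$\frac{P_{i,y^j}(x)}{P_{i,y}(x)}=1-\frac{2\theta y_j}{1-\theta^2}(x_j-\theta y_j)\in[1/19,\,19].$$
So the likelihood ratio of a channel output $z$ is
$$r_j(z)=1-\frac{2\theta y_j}{1-\theta^2}B_j(z),\qquad B(z):=\mathbb E[X\mid Z=z]-\mathbb EX, \tag{R}$$
and it lies in the same interval. On that interval $r-1-\log r\lesssim(r-1)^2$. Since $\mathbb Er_j=1$, Theorem 4 gives
$$\mathcal I_{i,y}(Q)\lesssim\theta^2\,\mathbb E\|B\|^2\lesssim\theta^2m\kappa .$$
Lemma 2 now proves the bound for fixed abilities, and Jensen's inequality extends it to random abilities. ∎

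### A.4 Proof of Theorem 4

Let $P$ be the law of $X$. Put $\xi=X-\mathbb EX$, so that $|\xi_j|\le2$, and $B(z)=\mathbb E[\xi\mid Z=z]$. Let $\mathcal K(z)$ be the KL divergence of the law of $X$ given $Z=z$ from $P$. Since $P$ is a product measure, $\mathcal K(z)$ is at least the sum of the divergences of the marginals. Pinsker's inequality then gives
$$\|B(z)\|^2\le2\mathcal K(z). \tag{3}$$

The next lemma proves the theorem for $\delta=0$.

**Lemma 3.** *Let $\delta=0$, let $z$ be a possible output, and put $g=\log Q(z\mid\cdot)$. Then $g=g_1+g_2$, where $g_1$ is $(\epsilon/s)$-Lipschitz and $0\le g_2\le\epsilon$. Under any product measure, the function $\psi(t)=\log\mathbb Ee^{t(g-\mathbb Eg)}$ satisfies $0\le\psi\le4m\kappa$ on $[-4,4]$, and $\|B(z)\|^2\le8m\kappa$.*

*Proof.* Privacy gives $|g(x)-g(x')|\le\epsilon\lceil d(x,x')/s\rceil\le\epsilon+\epsilon d(x,x')/s$. Hence the $(\epsilon/s)$-Lipschitz function
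$$g_1(x)=\min_{x'}\{g(x')+\epsilon d(x,x')/s\}$$
lies between $g-\epsilon$ and $g$. By Cauchy–Schwarz, (F1) and Hoeffding's lemma,
$$\psi(t)\le\frac{t^2m\epsilon^2}{4s^2}+\min\Big\{\frac{t^2\epsilon^2}4,\ |t|\epsilon\Big\}\le4m\kappa\qquad(|t|\le4).$$
Since $\psi$ is convex and nonnegative, $\mathcal K(z)=\psi'(1)-\psi(1)\le\psi(2)$. Now use (3). ∎

From here on, $\delta>0$. We first record what a block-by-block argument gives.

**Lemma 4.** *For every set $A$ of outputs,*
$$\mathbb E[\mathcal K(Z)\mathbf 1_A]\le6\epsilon_*\mathbb P(A)\,m/s+12m\delta .$$

*Proof.* Split the coordinates into at most $2m/s$ ordered blocks of size at most $s$. For a block $S$, let $V$ consist of $Z$ and the earlier blocks. Let $\nu$ be the product of the laws of $X_S$ and $V$, and let $r$ be the density of their joint law with respect to $\nu$. By the chain rule, the block contributes
$$\int_Ar\log r\,d\nu=\int_A(r\log r-r+1)\,d\nu .$$

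The channel $X_S\to V$ satisfies the $(\epsilon,\delta)$ inequality for all pairs of inputs. Hence $\int(r-e^\epsilon)_+d\nu\le\delta$ and $\int(1-e^\epsilon r)_+d\nu\le\delta$. Also $r\le20^s\le e^{3s}$. For $\epsilon\le1$, convexity gives
$$r\log r-r+1\le3\epsilon^2+3s(r-e^\epsilon)_++(1-e^\epsilon r)_+ .$$
For $\epsilon>1$, considering $r\le e^{\epsilon+1}$ and $r>e^{\epsilon+1}$ separately gives
$$r\log r\le2\epsilon r+6s(r-e^\epsilon)_+ .$$
In both cases the block contributes at most $3\epsilon_*\mathbb P(A)+6s\delta$. ∎

Put $\bar\epsilon=\max\{1,\epsilon\}$ and $\ell=\min\{s,L\}$. Then $\epsilon_*=\epsilon^2/\bar\epsilon$ and $\min\{s,\epsilon+L\}\le\epsilon+\ell$. Assumption (1) gives
$$\delta\le\epsilon_*/m^2,\qquad \delta^{1/4}\le\epsilon/\sqrt m .$$
If $\ell<100\bar\epsilon$, the theorem follows from (3) and Lemma 4. So assume $\ell\ge100\bar\epsilon$, and set
$$q_0=\min\{s/m,\ \bar\epsilon/\ell\}\le\frac1{100},\qquad\alpha=\frac1{200},\qquad M=\frac{8\alpha L}{q_0}.$$

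**Step 1: reduction to one statistic.** Choose $t$ with $\mathbb P(\|B\|>t)\le1/\ell\le\mathbb P(\|B\|\ge t)$. By (3) and Lemma 4,
$$\mathbb E\|B\|^2\le t^2+\frac{12\epsilon_*m}{s\ell}+24m\delta\le t^2+Cm\kappa .$$
Since $\epsilon^2/(q_0\ell)=\max\{m\epsilon^2/(s\ell),\epsilon_*\}\lesssim m\kappa$, it suffices to show that $t^2\lesssim\epsilon^2/(q_0\ell)$. We may assume $t\ge2\sqrt{\epsilon_*}$.

Let $\mu$ be the law of $(X,Z)$ conditioned on $\|B(Z)\|\ge t$. Define
$$u=u(z)=\sqrt{\alpha\ell/q_0}\,\frac{B(z)}{\|B(z)\|},\qquad U=\langle u,\xi\rangle .$$
Then $\mathbb E_\mu U\ge t\sqrt{\alpha\ell/q_0}$, so it suffices to prove
$$\mathbb E_\mu U\lesssim\epsilon/q_0. \tag{4}$$
We have $\|u\|^2\le M/8$ and
$$q_0|u_j|\le\sqrt{\alpha\bar\epsilon}\,\min\{1,2/t\}\le\sqrt\alpha\le1/4 .$$
The rest of the proof uses only the value of $\|u\|$, this coordinate bound, and the fact that $u$ is a function of $z$. It therefore applies to $-u$ as well.

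**Step 2: the far tail.** Lemma 4 gives $\mathbb E_\mu\mathcal K\le6\epsilon_*m/s+12m\delta\ell\le18\epsilon_*/q_0$. For fixed $z$, Hoeffding's lemma gives
$$\mathbb E_P[e^U\mathbf 1_{U>M/2}]\le e^{-M/2}\,\mathbb E_Pe^{2U}\le e^{-M/2+2\|u\|^2}\le e^{-M/4}\le\delta .$$
Applying (F2) to $U\mathbf 1_{U>M/2}$ for each $z$, and then Markov's inequality, we obtain
$$\mathbb E_\mu[U\mathbf 1_{U>M/2}]\le19\epsilon_*/q_0,\qquad\mu(U>M/2)\lesssim\epsilon_* . \tag{5}$$

**Step 3: reweighted resampling.** For $S\subseteq[m]$, let $\nu_S$ be the law obtained from $\mu$ by redrawing $X_S$ independently from $P$. Put $k_S=\lceil|S|/s\rceil$. By group privacy, inputs that differ only on $S$ satisfy the privacy inequality with parameters $(k_S\epsilon,\ k_Se^{k_S\epsilon}\delta)$. We conditioned on an event of probability at least $1/\ell$. Hence the measures
$$\eta_S=(\mu-e^{k_S\epsilon}\nu_S)_+\le\mu,\qquad\eta'_S=(e^{-k_S\epsilon}\nu_S-\mu)_+\le\nu_S$$
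each have mass at most $\ell\delta e^{2\bar\epsilon k_S}$, and
$$|\mu-\nu_S|\le(e^{k_S\epsilon}-1)\nu_S+\eta_S+\eta'_S . \tag{6}$$

Fix $q\in(0,q_0]$. Write $\mathbb E_S$ for expectation over a set $S$ that contains each coordinate independently with probability $q$. Put $\omega_j=\max\{1,2|u_j|\}$, so that $q\omega_j\le1/2$. Define the nonnegative weight
$$D=\prod_{j\in S}(\omega_j+u_j\xi_j)\prod_{j\notin S}\frac{1-q\omega_j}{1-q}.$$
We need three properties of $D$.

*(i) Its mean.* For fixed $(x,z)$,
$$\mathbb E_SD=\Phi(q):=\prod_j(1+qu_j\xi_j).$$

*(ii) The experiment it defines.* The functional $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E_S\int(\cdot)\,D\,d\nu_S$ is expectation over $(S,X',Z)$ in the following experiment.

1. Draw $(X,Z)\sim\mu$.
2. Put each $j$ into $S$ independently with probability $q\omega_j$.
3. Form $X'$ from $X$ by redrawing each coordinate $j\in S$ with density $1+u_j\xi_j/\omega_j$ relative to its law under $P$.

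This follows by multiplying out the factors of $D$. Given $Z$, the expected size of $S$ is at most $q(m+4\|u\|^2)\le2s$. Since $k_S\le1+|S|/s$,
$$\tilde{\mathbb E}[e^{\lambda k_S}\mid X,Z]\le\exp\big(\lambda+2s(e^{\lambda/s}-1)\big)\le e^{5\lambda}\qquad(0\le\lambda\le s). \tag{7}$$
The same bound holds for $\mathbb E_Se^{\lambda k_S}$.

*(iii) The exceptional mass stays small.* Let $G=\{U\le M\}$. Under $\mathbb E_S$, the factors of $D$ are independent, and the $j$-th has second moment
$$(1+qu_j\xi_j)^2+q(1-q)\Big(u_j\xi_j+\frac{\omega_j-1}{1-q}\Big)^2\le1+2qu_j\xi_j+38qu_j^2 .$$
Hence, on $G$,
$$\mathbb E_SD^2\le e^{2qU+38q\|u\|^2}\le e^{54\alpha L}.$$
The weight $D$ depends on $x$ only through $x_S$, which under $\nu_S$ is drawn from $P$ independently of $Z$. Averaging the per-factor bound over $P$ therefore gives $\mathbb E_S\int D^2d\nu_S\le e^{38\alpha L}$.

By (7), the expected masses of $\eta_S$ and $\eta'_S$ are at most $\ell\delta e^{10\bar\epsilon}$. This is at most $\delta e^{L/5}$, since $L\ge\ell\ge100\bar\epsilon$. Now use Cauchy–Schwarz with $\eta_S\le\mu$ and $\eta'_S\le\nu_S$. As $\frac15+54\alpha<\frac12$,
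$$\mathbb E_S\int_GD\,d(\eta_S+\eta'_S)\le2\delta^{1/4}\le2\epsilon/\sqrt m. \tag{8}$$

**Step 4: the case $\epsilon\ge1$.** Take $q=q_0$. By (i), (6), (7) and (8), for any $\epsilon$,
$$\mathbb E_\mu[\mathbf 1_G\Phi(q_0)]=\mathbb E_S\int_GD\,d\mu\le\tilde{\mathbb E}e^{k_S\epsilon}+2\epsilon\le e^{7\epsilon}. \tag{9}$$
Since $1+x\ge e^{x-x^2}$ for $|x|\le1/2$, we have $\Phi(q_0)\ge\exp(q_0U-4q_0^2\|u\|^2)\ge\exp(q_0U-\bar\epsilon)$. Therefore
$$\mathbb E_\mu\exp(q_0U_+\mathbf 1_G)\le1+e^{8\bar\epsilon}.$$
Jensen's inequality and (5) give $\mathbb E_\mu U_+\lesssim\bar\epsilon/q_0$. Applying the same argument to $-u$,
$$\mathbb E_\mu|U|\lesssim\bar\epsilon/q_0 . \tag{10}$$
This proves (4) when $\epsilon\ge1$.

**Step 5: the case $\epsilon<1$.** We must gain a factor $\epsilon$ over (10). In this case $\|u\|\le1/q_0$. For $q\in(0,q_0]$, define
$$Y=\sum_{j\notin S}\frac{u_j\xi_j}{1-q\omega_j},$$
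which does not depend on $x_S$. Direct calculation gives
$$\mathbb E_S[DY]=\Phi'(q),\qquad\tilde{\mathbb E}[Y\mid X,Z]=U,$$
$$\tilde{\mathbb E}[Y^2\mid X,Z]\le U^2+4\|u\|^2,\qquad|Y|\le4\sqrt m\,\|u\| .$$
Let $U'$ be the value of $U$ at $(X',Z)$. The first two identities give
$$\mathbb E_\mu[\mathbf 1_G\Phi'(q)]-\mathbb E_\mu U=\mathbb E_S\int_GDY\,d(\mu-\nu_S)-\tilde{\mathbb E}[Y\mathbf 1_{U'>M}]. \tag{11}$$

We bound the first term on the right using (6) and (8). Its absolute value is at most
$$\tilde{\mathbb E}\big[(e^{k_S\epsilon}-1)|Y|\big]+8\epsilon\|u\|\ \lesssim\ \epsilon\big(\mathbb E_\mu|U|+\|u\|\big)\ \lesssim\ \epsilon/q_0 .$$
Here we used $e^{k_S\epsilon}-1\le\epsilon e^{k_S}$, Cauchy–Schwarz given $(X,Z)$ together with (7), and then (10).

For the second term, the event $U>M/2$ contributes at most $\mathbb E_\mu[(U+2\|u\|)\mathbf 1_{U>M/2}]$, which is $\lesssim\epsilon/q_0$ by (5). Suppose instead that $U\le M/2$. Given $(X,Z)$, the coordinates of $X'$ are independent, and $U'$ has mean
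$$\sum_ju_j\big[(1-q\omega_j)\xi_j+qu_j\operatorname{Var}_P(X_j)\big]\le(1-q)U+5q\|u\|^2\le3M/4 .$$
By Hoeffding's inequality, $U'>M$ has conditional probability at most $\exp(-M^2/(32\|u\|^2))\le e^{-M/4}\le\delta$. So this case contributes at most $4\sqrt m\|u\|\delta\lesssim\epsilon/q_0$.

Thus the left side of (11) is $O(\epsilon/q_0)$, uniformly in $q$. Integrate over $q\in(0,q_0]$, and use $\Phi(0)=1$, (9) and (5):
$$q_0\,\mathbb E_\mu U\le\mathbb E_\mu[\mathbf 1_G(\Phi(q_0)-1)]+C\epsilon\le e^{7\epsilon}-1+\mu(G^c)+C\epsilon\lesssim\epsilon .$$
This is (4), and Theorem 4 is proved. ∎

### A.5 Proof of Theorem 5

The upper bound is (V) with $w=1$ and $\lambda=\gamma\bar\theta/2$.

For the lower bounds, fix an $(s,\epsilon,0)$-private channel $Q$ and a possible output $z$. Let $F_\theta(y)$ be the probability of $z$ given ability $\theta$ and truth $y$, and let $F=\mathbb E_\theta F_\theta$. By (R) and Lemma 3,
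$$\Big(\sum_j\big(F_\theta(y^j)-F_\theta(y)\big)^2\Big)^{1/2}\lesssim|\theta|\sqrt{m\kappa}\,F_\theta(y).$$
Also $F(y^j)/F(y)\in[1/19,19]$, so KL divergence is bounded by a constant times $\chi^2$ divergence, as in A.3. Minkowski's inequality then gives
$$\mathcal I_{i,y}(Q)\lesssim m\kappa\sum_z\frac{\big(\mathbb E_\theta[\,|\theta|F_\theta(y)]\big)^2}{F(y)} . \tag{12}$$
By Lemma 2, it suffices to bound this sum by $C(\mathbb E|\theta|)^2$. We do so for every $y$ in case (b), and on average over $y$ in case (a).

*(b)* Take $g_1$ from Lemma 3. Changing the mean of one input coordinate by at most $2b$ multiplies $\mathbb Ee^{g_1}$ by at most $1+b(e^{\epsilon/s}-1)\le e^{2b\epsilon/s}$. So for all $\theta,\theta'\in[-b,b]$,
$$F_\theta\le e^{\epsilon+2b\epsilon m/s}F_{\theta'}\le e^3F_{\theta'} .$$
Hence $F_\theta\le e^3F$, and the sum in (12) is at most $e^6(\mathbb E|\theta|)^2$.

*(a)* Fix the public coins, so that $Q$ does not depend on $y$. Write $Q(z\mid x)=a_zf_z(x)$, where $f_z$ has mean $1$ under the uniform measure. Then $\sum_za_z=1$ and $F_\theta=a_zT_\theta f_z$. Let $\theta'$ be an independent copy of $\theta$. By the Cauchy–Schwarz and Jensen inequalities, the average over $y$ of the term $z$ in (12) is at most
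$$a_z\,\mathbb E|\theta|\cdot\mathbb E_{\theta,\theta'}\Big[|\theta|\;\mathbb E_y\frac{(T_\theta f_z)^2}{T_{\theta'}f_z}\Big]\le a_z(\mathbb E|\theta|)^2\sup_{|\theta|,|\theta'|\le b}\frac{\|T_\theta f_z\|_4^2}{\|T_{\theta'}f_z\|_{-2}} .$$
It remains to bound the supremum by a constant. With $\psi$ from Lemma 3 under the uniform measure,
$$\log\|f_z\|_t=\psi(t)/t-\psi(1).$$

If $b>1/2$, then $m\kappa\le8$. By Jensen's inequality, the supremum is at most $\|f_z\|_4^2/\|f_z\|_{-2}\le e^{Cm\kappa}\lesssim1$.

If $b\le1/2$, we use that $\psi$ is convex with values in $[0,4m\kappa]$ on $[-4,4]$. It is therefore $2m\kappa$-Lipschitz on $[-2,2]$, which gives
$$\big|\log\|f_z\|_t\big|\lesssim|t-1|\,m\kappa\qquad(1/4\le t\le2).$$
By (F5), the supremum is at most
$$\frac{\|f_z\|_{1+3b^2}^2}{\|f_z\|_{1-3b^2}}\le e^{Cb^2m\kappa}\lesssim1 .$$
Summing over $z$ completes the proof. ∎
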